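\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The price of blindness in inferring the finest pattern\\ of mutual independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The finest pattern of mutual independence $\mu(X)$ of $n$ random variables is the intersection of their patterns of dichotomic independence. It can be inferred by testing all $2^{n-1}-1$ dichotomies, but the correction for multiple comparisons multiplies the sample size by $n$. We determine, up to logarithmic factors, how much of this cost is necessary. Assume that each false dichotomy is revealed by a bounded function, learned in any way from $k$ observations, whose mean drops by $\gamma$ when the two sides are made independent. We show that $\mu(X)$ can be recovered from $\tO(k+\gamma^{-2}+n/\gamma)$ observations, instead of order $n(k+\gamma^{-2})$, and that each of the three terms is needed. No parametric model is assumed. For weak dependencies, $\gamma\le1/n$, blind extraction therefore costs only a polylogarithmic factor more than one test. By contrast, thresholding the individual tests can require order $n/\gamma^2$ observations, however the threshold is chosen. The result covers all bounded kernels, and gives the rate $k+n\sqrt{k}$ for all statistics of $k$ observations with differences bounded by $1/\sqrt{k}$. The proof turns the stability of independence patterns under intersection into a spectral inequality. The estimator comes from a minimax argument and is not computationally efficient.
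\end{abstract}

\section{Introduction}

Groups $X_{a_1},\dots,X_{a_l}$ that partition a collection $X=\{X_1,\dots,X_n\}$ of random variables are mutually independent when
\begin{equation}
\Pr(X)=\prod_{i=1}^{l}\Pr(X_{a_i}).
\end{equation}
Many tests are available for two groups that are specified in advance. Some rely on kernels \citep{Gretton-2005}. Others train a classifier to tell two samples apart \citep{LopezPaz-2017}, here the data and a shuffled copy. The number of observations needed for one such test has been studied for normal variables \citep{Ramdas-2016} and for discrete ones, including its dependence on the error probability \citep{Diakonikolas-2021}.

Less is known about blind extraction, where the groups themselves have to be found. \citet{Ryabko-2017} gave a consistent algorithm that makes polynomially many comparisons of mutual information. \citet{Marrelec-2021} compared partitions in a Bayesian framework. Related questions have been considered for functions that can be queried \citep{Bogdanov-2020} and for quantum states \citep{Bouland-2024}. In the hidden subgroup formulation of the quantum problem, the optimal number of copies is in general $n$ times what one test needs \citep{Liu-2026}.

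Our starting point is the work of \citet{Marrelec-2023}. They showed that the finest pattern $\mu(X)$ is the intersection of the two-block patterns, or dichotomies, that hold for $X$. For normal data, they tested every dichotomy, applied the correction of \citet{Benjamini-1995}, and intersected the dichotomies that were not rejected. They pointed out that other two-block tests could be plugged in to handle other distributions. They also named three difficulties: the number of tests, the weakness of some dependencies, and the choice of the significance level. This raises the following question. \emph{If each dichotomy can be tested with a given amount of data, how much data does it take to find $\mu(X)$?} To our knowledge, the best answer available without a specific model is the union bound: repeat each test about $n$ times, so that its error probability falls below $2^{-n}$.

In the present manuscript, we answer this question, up to logarithmic factors, for tests that train a bounded witness of dependence and then estimate its mean. If training takes $k$ observations and the witness has advantage $\gamma$, one test costs about $k+\gamma^{-2}$. Our main result is that blindness \emph{adds} $n/\gamma$ to this cost instead of multiplying it by $n$ (Theorem~\ref{th:upper}), and that this is optimal (Theorem~\ref{th:lower}). The witnesses of different dichotomies may be unrelated. The number of blocks, their sizes and the order of the interactions are unrestricted.

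The manuscript is organized as follows. Section~\ref{s:wit} introduces witnesses. Section~\ref{s:main} states the main results and applies them to several families of tests. Section~\ref{s:inf} presents the steps that lead to the upper bound. Section~\ref{s:toy} examines a toy example, from which the lower bounds derive. Limitations are discussed in Section~\ref{s:disc}. The longer proofs are in the appendices.

\section{Dichotomies, witnesses and tests}\label{s:wit}

We first fix the notations (Section~\ref{ss:not}), then define the model (Section~\ref{ss:wit}) and describe the test of a single dichotomy (Section~\ref{ss:one}).

\subsection{Notations}\label{ss:not}

Let $n\ge2$, $N=\{1,\dots,n\}$ and $L=\log_2n$. For $b\subseteq N$, we set $\bar b=N\setminus b$. Each $X_i$ takes its values in a $\sigma$-finite measure space $(E_i,\lambda_i)$. The law $P$ of $X$ has a density with respect to $\lambda=\otimes_i\lambda_i$ on $E=\prod_iE_i$. The variables can thus be discrete or continuous, and of any dimension. Observations are independent and identically distributed (i.i.d.) with law $P$.

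For $\emptyset\ne b\subsetneq N$, let $P^b$ be the product of the laws of $X_b$ and $X_{\bar b}$. The dichotomy $b\mid\bar b$ is \emph{true} if $P=P^b$, and \emph{false} otherwise. It is true if and only if $b$ is a union of blocks of $\mu(X)$ \citep[Proposition~2]{Marrelec-2023}.

Entropy $H$ and mutual information $I$ are in nats. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Witnesses of dependence}\label{ss:wit}

A \emph{witness} is a measurable function $w:E\to[-1,1]$. Its \emph{advantage} on $b\mid\bar b$ is
\[
\adv_b(w)=\E_Pw-\E_{P^b}w .
\]
A \emph{learner} is a measurable rule that produces a witness from $k$ observations. The case $k=0$ is that of a witness fixed in advance. We assume that one learner is given for each dichotomy.

\begin{definition}
For $0<\gamma\le1$, the model $\cP(k,\gamma)$ is the set of laws $P$ with the following property: for every false dichotomy, the corresponding learner returns a witness with advantage at least $\gamma$ with probability at least $1/2$.
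\end{definition}

In words, we only ask that each false dichotomy could be detected if it were the only one under study.

\subsection{Testing one dichotomy}\label{ss:one}

For a pair of observations, let $\tau_b(x,y)=(x',y')$ be the pair obtained by exchanging $x_b$ and $y_b$. A \emph{contrast} for $b$ is a function $\varphi:E^2\to[-1,1]$ such that $\varphi\circ\tau_b=-\varphi$. We write $\E_P\varphi$ for its mean on two independent observations. A witness $w$ yields the contrast
\begin{equation}\label{eq:contrast}
\varphi(x,y)=\tfrac14\left[w(x)+w(y)-w(x')-w(y')\right],\qquad \E_P\varphi=\tfrac12\adv_b(w).
\end{equation}
From now on, $\beta=\gamma/4$.

\begin{proposition}\label{pr:screen}
Let $P\in\cP(k,\gamma)$ and $0<\epsilon\le1/2$. There is a test of $b\mid\bar b$ that uses at most $C(k+\gamma^{-2})\ln(1/\epsilon)$ observations and, with probability at least $1-\epsilon$, \emph{succeeds} in the following sense. It rejects if and only if the dichotomy is false, and in that case it returns a contrast $\varphi_b$ with $\E_P\varphi_b\ge\beta$.
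\end{proposition}

\begin{proof}
Run the learner on $\lceil\log_2(2/\epsilon)\rceil$ disjoint samples. If the dichotomy is false, one of the resulting contrasts has mean at least $\gamma/2$, except with probability $\epsilon/2$. If it is true, all have mean $0$. By Hoeffding's inequality, $C\gamma^{-2}\ln(1/\epsilon)$ further pairs estimate all these means within $\gamma/8$, except with probability $\epsilon/2$. Reject if an estimate is at least $3\gamma/8$, and return the corresponding contrast.
\end{proof}

Applied to all dichotomies with $\epsilon$ of order $2^{-n}$, this test recovers $\mu(X)$ from $Cn(k+\gamma^{-2})$ observations. This is the union bound mentioned in the introduction.

\section{Blind extraction}\label{s:main}

We state the optimal sample size in Section~\ref{ss:main} and derive its consequences for common tests in Section~\ref{ss:app}.

\subsection{The optimal sample size}\label{ss:main}

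\begin{theorem}\label{th:upper}
For any learners and any $0<\alpha\le1/2$, there is a randomized estimator $\hat\mu(X)$ that uses at most
\begin{equation}\label{eq:main}
C\,L^9\ln(n/\alpha)\left(k+\frac1{\gamma^2}+\frac n\gamma\right)
\end{equation}
observations and satisfies $\Pr[\hat\mu(X)=\mu(X)]\ge1-\alpha$ for every $P\in\cP(k,\gamma)$.
\end{theorem}

See Appendix~\ref{an:upper} for a proof. We use $\tO$ to hide the factor $CL^9\ln(n/\alpha)$. Since $n/\gamma\le n^2+\gamma^{-2}$, the bound is, up to this factor, at most the cost of one test plus $n^2$. None of its three terms can be removed.

\begin{theorem}\label{th:lower}
For all $n\ge4$, $k\ge0$ and $0<\gamma\le1/2$, there are finite spaces $E_i$ and learners such that any estimator that finds $\mu(X)$ with probability at least $3/4$ throughout $\cP(k,\gamma)$ needs at least $c(k+\gamma^{-2}+n/\gamma)$ observations.
\end{theorem}

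This result is proved in Appendix~\ref{an:lower}.

\subsection{Application to common tests}\label{ss:app}

A test does not have to be presented as a learner for Theorem~\ref{th:upper} to apply (see Appendix~\ref{an:cor} for a proof).

\begin{corollary}\label{co:tests}
In each of the following cases, $\mu(X)$ can be recovered with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] \emph{Stable statistics.} Each dichotomy has a statistic $T_b$ of $k\ge1$ observations that changes by at most $1/\sqrt k$ when one observation is changed, and $\E_PT_b-\E_{P^b}T_b\ge3$ for false dichotomies. Then $\tO(k+n\sqrt k)$ observations suffice.
\item[(ii)] \emph{Kernels.} Each dichotomy has a measurable feature map $\Phi_b$ into the unit ball of a separable Hilbert space, and $\|\E_P\Phi_b-\E_{P^b}\Phi_b\|\ge\gamma$ for false dichotomies. Then $\tO(\gamma^{-2}+n/\gamma)$ observations suffice.
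\item[(iii)] \emph{Arbitrary tests with low power.} Each dichotomy has a test based on $r$ observations, and for false dichotomies its rejection probability under $P$ exceeds that under $P^b$ by at least $\gamma$. Then $\tO(r\gamma^{-2}+rn/\gamma)$ observations suffice.
\end{enumerate}
The rates in (i) and (ii) are optimal in the worst case, up to logarithmic factors.
\end{corollary}

The scaling in (i) is that of a statistic with fluctuations of order one, such as $\sqrt k$ times a bounded $U$-statistic or $\sqrt k$ times a supremum of bounded empirical means. For a product kernel, the squared norm in (ii) is the Hilbert--Schmidt independence criterion \citep{Gretton-2005}.

\section{From intersections to information}\label{s:inf}

This section presents the four steps behind Theorem~\ref{th:upper}. We fix an index $j\in N$, draw $P$ from a prior with finite support in $\cP(k,\gamma)$, and denote by $A$ the block of $\mu(X)$ that contains $j$. The goal is to show that the entropy of $A$ decreases geometrically as data accumulate, whatever the prior.

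\subsection{Spread sets}

We use auxiliary partitions $\rho$ and $\kappa$ of $N$, whose elements we call \emph{cells}. We write $|\rho|$ for the number of cells, $\rho\leqslant\kappa$ if $\rho$ is finer than $\kappa$, and $\cA(\rho)$ for the family of unions of cells of $\rho$.

\begin{definition}
Let $0<\theta\le1$. A random set $A$ is \emph{$\theta$-spread on $\rho$} if $A\in\cA(\rho)$ almost surely and
\[
\Pr[A\in\cA(\kappa)]\le e^{-\theta(|\rho|-|\kappa|)}\qquad\text{for all }\kappa\geqslant\rho .
\]
\end{definition}

In other words, each cell is known to lie on one side of $A$, and each further merger of cells is a risky guess. Any random set becomes spread once a little information is revealed.

\begin{proposition}\label{pr:spread}
Let $A$ be a random element of $\cA(\rho)$ and $0<\theta\le1$. There is a function $Y$ of $A$ with $H(Y)\le\theta|\rho|+1$ such that, conditionally on each value of $Y$, the set $A$ is $\theta$-spread on some $\kappa\geqslant\rho$.
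\end{proposition}

The proof (Appendix~\ref{an:spread}) adapts the density-restoring partition of \citet{Goos-2017} to the lattice of partitions.

\subsection{Intersecting approximate symmetries}\label{ss:sym}

Arrange the observations as the rows of a table. If $b\mid\bar b$ is true, permuting the rows within the columns $b$ leaves the law of the table unchanged. Moreover, the commutator of a permutation applied within $a$ and a permutation applied within $b$ only acts within $a\cap b$. This is the form in which we use the stability of patterns under intersection. It remains useful when the symmetries are only approximate.

Let $G$ be the alternating group on five points, and let $G^\rho$, with one factor per cell, act by linear isometries on a real Hilbert space. For $\sigma\in G$ and $a\in\cA(\rho)$, let $\sigma_a$ be equal to $\sigma$ on the cells in $a$ and to the identity elsewhere. The average $\Lambda_a$ of the $\sigma_a$ over $\sigma\in G$ is an orthogonal projection. The failure of a vector $f$ to respect $a\mid\bar a$ is measured by
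\[
e_f(a)=\|f-\Lambda_af\|^2+\|f-\Lambda_{\bar a}f\|^2 .
\]
Let $\tau=(1\,2)(3\,4)\in G$. The $\tau_b$, $b\in\rho$, are commuting involutions. Hence there is an orthogonal decomposition $f=\sum_{S\subseteq\rho}f^S$ in which $\tau_bf^S=-f^S$ for $b\in S$ and $\tau_bf^S=f^S$ for $b\notin S$.

\begin{proposition}\label{pr:gap}
If $|\rho|\ge2$ and $A$ is $\theta$-spread on $\rho$, then every fixed vector $f$ satisfies
\begin{equation}\label{eq:gap}
\sum_{S\subseteq\rho}\min(1,\theta|S|)\,\|f^S\|^2\le48L^4\,\E\,e_f(A).
\end{equation}
\end{proposition}

See Appendix~\ref{an:gap} for a proof. Computing intersections with commutators goes back to \citet{Maurer-1965} and \citet{Barrington-1989}. Spectral gaps for powers of simple groups have been studied by \citet{Kassabov-2007} and \citet{Lubotzky-2026}, among others. What we need in addition is a bound that holds for every spread law and grows with $|S|$. We obtain it with the local-ratio method of \citet{BarYehuda-1985}.

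\subsection{Information carried by new observations}

Let $I_r$ be the mutual information between $A$ and $r$ observations. Let $p$ be the smallest integer such that $p\ge2$ and $1700\,p\,2^{-p}\le\beta/8$, so that $p\le C\ln(2/\gamma)$. We set
\[
D=\sum_{l=0}^{p}2^{-l}I_{10\cdot2^l}.
\]

\begin{proposition}\label{pr:info}
Assume that $|\rho|\ge2$ and that $A$ is $\theta$-spread on $\rho$. Let $F$ be a nonempty set of cells such that each $b\in F$ has a fixed contrast $\varphi_b$ with $\E_P\varphi_b\ge\beta$ for all $P$ in the support of the prior. Then
\begin{equation}\label{eq:info}
\frac{I_5}{|F|\beta^2}+\frac{pD}{\beta}\ge\frac{c\,\theta}{L^4}.
\end{equation}
\end{proposition}

This is proved in Appendix~\ref{an:info}. The two terms reflect two ways for $\varphi_b$ to obtain its mean. If it only uses the side of $A$ that contains $b$, then it involves few cells, because $A$ is spread. The contributions $\beta^2$ of different cells then add up. If it uses both sides, then $\beta$ behaves like a product of two effects. One of them is of size at least $\sqrt\beta$, and it carries information of order $\beta$.

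\subsection{Summary of the inference process}

We alternate between testing the current cells and merging them by Proposition~\ref{pr:spread}, in the spirit of contraction arguments for graph cuts \citep{Karger-1993}. By Proposition~\ref{pr:info}, the mergers can only stall while the data are very informative, and this cannot last long. The outcome is the following (see Appendix~\ref{an:halve}).

\begin{proposition}\label{pr:halve}
Let $R=\lceil32\ln n\rceil$. There is an integer $M_0\le CL^8(k+\gamma^{-2}+n/\gamma)$ such that, for every prior with finite support in $\cP(k,\gamma)$,
\[
H(A\mid M_0\text{ observations})\le\tfrac12H(A)+12R .
\]
\end{proposition}

After $\lceil L\rceil$ such stages, most of the posterior mass lies on $n^{C}$ sets. A minimax argument removes the prior. The estimator of Theorem~\ref{th:upper} thus has three steps. It draws up a list of polynomially many dichotomies, tests them on fresh data, and intersects those that are not rejected. The last two steps are the scheme of \citet{Marrelec-2023}, restricted to the list.

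\section{Toy example}\label{s:toy}

Let the $X_i$ be signs, and write $s_b(x)=\prod_{i\in b}x_i$. For a dichotomy $a\mid\bar a$, set
\begin{equation}\label{eq:toy}
P_a(x)=2^{-n}\left[1+\sqrt\gamma\,s_a(x)\right]\left[1+\sqrt\gamma\,s_{\bar a}(x)\right].
\end{equation}
The witness $s_N$ has mean $\gamma$. For any other dichotomy $b\mid\bar b$, the sign $s_b$ has mean $0$, so that $\adv_b(s_N)=\gamma$. Therefore $\mu(X)=a\mid\bar a$, and each dichotomy can be tested with order $\gamma^{-2}$ observations. Each observation carries at most $2\gamma$ nats about $a$, and so order $n/\gamma$ observations are needed to find $a$.

The example also shows where the gain over the union bound comes from. The witness has a signal $\gamma$, but it forces the existence of a stronger signal $\sqrt\gamma$, which the individual tests do not measure.

One may ask whether a better significance level would achieve the same gain. For fixed witnesses, let $\bar\varphi_b$ be the average of the contrast \eqref{eq:contrast} over $M/2$ disjoint pairs of observations. A \emph{threshold rule} retains the dichotomies with $\bar\varphi_b\le t$ and returns their intersection. We allow $t$ to depend on the data and even on $P$. The Bonferroni and Benjamini--Hochberg corrections, applied to the $p$-values given by Hoeffding's inequality, are threshold rules.

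\begin{proposition}\label{pr:thr}
For $0<\gamma\le1/2$, there are fixed witnesses and a law in $\cP(0,\gamma)$ for which every threshold rule with $M\le n/(4\gamma^2)$ finds $\mu(X)$ with probability at most $\exp[-(2^{n-1}-2)e^{-n/2}/4]$.
\end{proposition}

This probability tends to $0$ as $n$ grows. See Appendix~\ref{an:lower} for a proof.

\section{Discussion}\label{s:disc}

We considered the amount of data needed to go from tests of single dichotomies to the finest pattern of mutual independence. For tests based on learned witnesses, we found it to be $k+\gamma^{-2}+n/\gamma$, up to logarithmic factors. For a fixed witness with constant advantage, the factor $n$ of the union bound is unavoidable. For weak dependencies it disappears, although no choice of threshold on the individual statistics removes it in general.

The result concerns sample size and not computation. The list of dichotomies is obtained by a nonconstructive minimax argument, it depends on $k$ and $\gamma$, and we did not try to optimize the logarithms. An efficient estimator is unlikely to exist in this generality. Indeed, take a sample of $n-2$ uniform signs together with a noisy parity of some of them, with bias $2\sqrt\gamma/(1+\gamma)$. With probability $(1+\gamma)/2$, append the sign that makes $s_N=1$. Otherwise, replace the noisy parity by a uniform sign and append the sign that makes $s_N=-1$. The result has law \eqref{eq:toy}, and $a$ identifies the parity. A polynomial-time estimator would thus learn parities with noise, for which no polynomial-time algorithm is known \citep{Blum-2003}.

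One question remains open. Corollary~\ref{co:tests}(i) gives the rate $k+n\sqrt k$ for stable statistics. For completely arbitrary tests with constant power at $k$ observations, which may rest on a few rare events, Corollary~\ref{co:tests}(iii) gives no improvement over $nk$. We do not know whether $k+n\sqrt k$ holds for these tests as well.

\appendix

\section{Proof of Proposition~\ref{pr:spread}}\label{an:spread}

Let $\nu$ be the law of $A$. We split its support into pieces, one at a time. Let $\mathcal S$ be the part not yet assigned. Choose $\kappa\geqslant\rho$ that maximizes $\nu(\mathcal S\cap\cA(\kappa))e^{-\theta|\kappa|}$, and take $\mathcal S\cap\cA(\kappa)$ as the next piece. For $\kappa'\geqslant\kappa$, we have $\cA(\kappa')\subseteq\cA(\kappa)$. Maximality therefore shows that $A$ is $\theta$-spread on $\kappa$ conditionally on this piece.

Let $u_i$ be the mass of the $i$th piece and $r_i$ the mass of $\mathcal S$ just before its removal. Comparing $\kappa$ with $\rho$ gives $u_i\ge r_ie^{-\theta|\rho|}>0$. The intervals $(r_i-u_i,r_i]$ partition $(0,1]$. The index $Y$ of the piece that contains $A$ thus satisfies
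\[
H(Y)\le\theta|\rho|+\sum_iu_i\ln\frac1{r_i}\le\theta|\rho|+\int_0^1\ln\frac1x\,dx=\theta|\rho|+1 .
\]

\section{Proof of Proposition~\ref{pr:gap}}\label{an:gap}

\paragraph{Intersections.} Set $d(a)=\max_{\sigma}\|f-\sigma_af\|$, so that
\[
\|f-\Lambda_af\|\le d(a)\le2\|f-\Lambda_af\| .
\]
Every element of $G$ is a commutator \citep{Ore-1951}, and $[\sigma_a,\sigma'_{a'}]=[\sigma,\sigma']_{a\cap a'}$. By the triangle inequality, $d(a\cap a')\le2d(a)+2d(a')$. Let $z=a_1\cap\dots\cap a_r$. A balanced binary tree of intersections has depth $\lceil\log_2r\rceil$, whence $d(z)\le2r\sum_id(a_i)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:inter}
\|f-\Lambda_zf\|^2\le16r^3\sum_{i=1}^r\|f-\Lambda_{a_i}f\|^2 .
\end{equation}

\paragraph{Reduction.} For a single cell $b$, the projection $\Lambda_b$ averages over a normal subgroup of $G^\rho$, and so commutes with the whole action. Both sides of \eqref{eq:gap} are therefore additive over the joint eigenspaces of the $\Lambda_b$. We may assume that there is $\chi\subseteq\rho$ with $\Lambda_bf=0$ for $b\in\chi$ and $\Lambda_bf=f$ for $b\notin\chi$. Then $f^S=0$ unless $S\subseteq\chi$, and the left-hand side of \eqref{eq:gap} is at most $\min(1,\theta|\chi|)\|f\|^2$.

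Call $\kappa\geqslant\rho$ \emph{admissible} if no element of $\chi$ is a cell of $\kappa$. The one-cell partition is admissible. For nonnegative weights $\omega$ on $\cA(\rho)$, set
\[
\cost(\omega)=\min_{\kappa\text{ admissible}}\omega\big(\cA(\rho)\setminus\cA(\kappa)\big).
\]
An admissible $\kappa$ has $|\rho|-|\kappa|\ge|\chi|/2$. When $\omega$ is the law of $A$, this gives
\[
\cost(\omega)\ge1-e^{-\theta|\chi|/2}\ge\tfrac13\min(1,\theta|\chi|).
\]
It remains to prove that, for all $\omega$ and all $f$ annihilated by the $\Lambda_b$, $b\in\chi$,
\begin{equation}\label{eq:cost}
\sum_a\omega(a)e_f(a)\ge\frac{\cost(\omega)}{16L^4}\|f\|^2 .
\end{equation}

\paragraph{Induction.} We argue by induction on the size of the support of $\omega$. There is nothing to prove if $\cost(\omega)=0$. Otherwise the support is nonempty. Call \emph{atoms} the classes of indices that no set of the support separates. The partition into atoms is not admissible, since the cost is positive. Hence some element of $\chi$ is an atom.

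The projections $\Lambda_t$, for $t$ an atom, commute with each other and with the $\Lambda_b$, $b\in\chi$. They also commute with $\Lambda_a$ and $\Lambda_{\bar a}$ for $a$ in the support, because $a$ is a union of atoms. Decomposing $f$ further, we may assume that each atom $t$ is either \emph{charged} ($\Lambda_tf=0$) or \emph{neutral} ($\Lambda_tf=f$). At least one atom is charged.

Start from $z=N$. As long as $z$ contains two charged atoms, pick a set of the support that separates them. Intersect $z$ with this set or with its complement, whichever retains fewer charged atoms. Their number is at least halved and remains positive. If there is only one charged atom from the start, intersect once with any set of the support or its complement so as to retain it. In both cases we use $r$ distinct sets $a_1,\dots,a_r$ of the support, with $1\le r\le L$, and the final $z$ contains exactly one charged atom $t$.

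Neutral atoms act trivially on $f$. Thus $\sigma_zf=\sigma_tf$ for all $\sigma$, and $\Lambda_zf=0$. By \eqref{eq:inter},
\[
\sum_{i=1}^re_f(a_i)\ge\frac{\|f\|^2}{16r^3}\ge\frac{r\|f\|^2}{16L^4}.
\]
Let $\omega_0=\min_i\omega(a_i)$, and obtain $\omega'$ by subtracting $\omega_0$ from the weight of each $a_i$. The support of $\omega'$ is smaller, and $\cost(\omega)\le\cost(\omega')+r\omega_0$. Adding $\omega_0$ times the last display to \eqref{eq:cost} for $\omega'$ gives \eqref{eq:cost} for $\omega$.

\section{Proof of Proposition~\ref{pr:info}}\label{an:info}

Set $K=200L^4/\theta$. For $S\subseteq\rho$, write $\tau_S=\prod_{b\in S}\tau_b$.

\paragraph{Step 1: approximate invariance.} Consider $r$ observations. Let $\psi$ be the square root of their marginal density under the prior, and $\psi_a$ the square root of their density given $A=a$. These are unit vectors of $L^2(\lambda^{\otimes r})$. The squared distance between square roots of densities is at most the Kullback--Leibler divergence, so that
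\[
\E\|\psi_A-\psi\|^2\le I_r .
\]
Fix any action of $G$ on the $r$ rows. Letting each factor of $G^\rho$ permute the rows within its own cell defines an isometric action on $L^2(\lambda^{\otimes r})$. Given $P$, the variables $X_A$ and $X_{\bar A}$ are independent. Hence $\psi_A$ is fixed by $\Lambda_A$ and $\Lambda_{\bar A}$, and $e_\psi(A)\le2\|\psi_A-\psi\|^2$. Proposition~\ref{pr:gap} gives
\[
\sum_S\min(1,\theta|S|)\|\psi^S\|^2\le96L^4I_r .
\]
In particular, $\|\psi-\psi^\emptyset\|^2\le96L^4I_r/\theta$. Using $\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$ and $\tau_S\psi^\emptyset=\psi^\emptyset$, we obtain
\begin{gather}
\E\sum_S\min(1,\theta|S|)\|\psi_A^S\|^2\le\theta KI_r,\label{eq:s1}\\
\E\|\psi_A-\psi^\emptyset\|^2\le KI_r,\qquad \E\max_S\|\psi_A-\tau_S\psi_A\|^2\le4KI_r.\label{eq:s2}
\end{gather}

\paragraph{Step 2: shuffling the other side.} Fix $b\in F$. Let $A_b$ be the one of $A$ and $\bar A$ that contains $b$. Given $P$, let $S$ be a uniformly random subset of the cells outside $A_b$. Define the following functions of a pair of observations:
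\[
\tilde\varphi_b=\E_S[\varphi_b\circ\tau_S],\qquad \xi=\tfrac12(\varphi_b-\varphi_b\circ\tau_S).
\]
The first depends on $A$, and the second on $(A,S)$. Both are bounded by $1$ and change sign under $\tau_b$. The function $\xi$ also changes sign under $\tau_S$. Set $Z=\E_P\xi$, a function of $(P,S)$. We shall bound $\E Z$.

Let $J=2^l$ with $1\le l\le p$. Take $2J$ groups of five observations, and let $u_1,\dots,u_J,v_1,\dots,v_J$ be the first pairs of these groups. Let $\xi_{ii'}$ be the value of $\xi$ at the pair that agrees with $u_i$ on $A_b$ and with $v_{i'}$ outside $A_b$. Set
\[
U=J^{-2}\sum_{i,i'}\xi_{ii'},\qquad \mathcal E=\{U>3p/J\}.
\]
The event $\mathcal E$ is determined by $A$, $S$ and the observations.

We first bound its probability from below. \citet{Feige-2006} proved that a sum of independent nonnegative variables, each with mean at most $1$, is smaller than its mean plus $1$ with probability at least $1/13$. Through the map $y\mapsto(1-y)/2$, it follows that an average of $J$ i.i.d. variables in $[-1,1]$ exceeds its mean minus $2/J$ with probability at least $1/13$. Given $(P,S)$, each $\xi_{ii'}$ has mean $Z$, since the two sides of $A$ are independent. Apply the inequality first to $\E[U\mid u_1,\dots,u_J]$, and then to $U$ given the $u_i$. This yields $U>Z-4/J$ with conditional probability at least $1/169$. As $5p-4\ge3p$,
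\begin{equation}\label{eq:low}
\Pr(Z\ge5p/J)\le169\Pr(\mathcal E).
\end{equation}

We now bound it from above. Draw independent uniform signs $\varepsilon_i$ and $\varepsilon'_{i'}$. Let $g$ be the involution that applies $\tau_b$ in the group of $u_i$ whenever $\varepsilon_i=-1$, and $\tau_S$ in the group of $v_{i'}$ whenever $\varepsilon'_{i'}=-1$. Then
\[
U\circ g=J^{-2}\sum_{i,i'}\varepsilon_i\varepsilon'_{i'}\xi_{ii'} .
\]
For fixed data, this is a polynomial of degree two in the signs, with $L^2$ norm at most $1/J$. By hypercontractivity, its $L^p$ norm is at most $p-1$ times its $L^2$ norm \citep[Theorem~9.21]{ODonnell-2014}. It therefore exceeds $3p/J$ with probability at most $3^{-p}$. Changing variables, we get $\E\|\mathbf 1_{\mathcal E}\,g\psi_A\|^2\le3^{-p}$.

For fixed signs, $g$ is the product of two transformations. Each is covered by \eqref{eq:s2}, for the action in which $G$ permutes the rows of all selected groups simultaneously and fixes the other rows. Hence $\E\|\psi_A-g\psi_A\|^2\le16KI_{10J}$, and
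\begin{equation}\label{eq:up}
\Pr(\mathcal E)=\E\|\mathbf 1_{\mathcal E}\psi_A\|^2\le2\cdot3^{-p}+32KI_{10J}.
\end{equation}
Since $Z\le1$, Equations~\eqref{eq:low} and \eqref{eq:up} give
\[
\E Z\le5p2^{-p}+\sum_{l=1}^p5p2^{-l}\Pr(Z\ge5p2^{-l})\le1700\,p2^{-p}+CpKD\le\frac\beta8+CpKD .
\]
Consequently,
\begin{equation}\label{eq:kept}
\E\,\E_P\tilde\varphi_b=\E\,\E_P\varphi_b-2\E Z\ge\frac{3\beta}4-CpKD .
\end{equation}

\paragraph{Step 3: adding up the cells.} Take $r=5$ with the natural action of $G$, and view contrasts as functions of the first two rows. We have
\[
\psi_A^2=2\psi^\emptyset\psi_A+(\psi_A-\psi^\emptyset)^2-(\psi^\emptyset)^2 .
\]
The integral of $\tilde\varphi_b(\psi^\emptyset)^2$ vanishes, because $\tau_b$ changes the sign of $\tilde\varphi_b$ and fixes $\psi^\emptyset$. By \eqref{eq:s2},
\begin{equation}\label{eq:lin}
\E\,\E_P\tilde\varphi_b=\E\int\tilde\varphi_b\psi_A^2\le2\,\E\langle\tilde\varphi_b\psi^\emptyset,\psi_A\rangle+KI_5 .
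\end{equation}
The vector $f_b=\varphi_b\psi^\emptyset$ does not depend on $A$. Its norm is at most $1$, and $f_b^S=0$ unless $b\in S$. Moreover, $\tilde\varphi_b\psi^\emptyset$ is the sum of the $f_b^S$ over the sets $S$ whose cells all lie in $A_b$. For a given $S$, this last event implies $A\in\cA(\kappa)$, where $\kappa$ merges the cells of $S$. Its probability is thus at most $e^{-\theta(|S|-1)}$. Two applications of the Cauchy--Schwarz inequality give
\[
\E\langle\tilde\varphi_b\psi^\emptyset,\psi_A\rangle\le\sum_{S\ni b}\|f_b^S\|\left(e^{-\theta(|S|-1)}\E\|\psi_A^S\|^2\right)^{1/2}\le B_b,
\]
where $B_b^2=\sum_{S\ni b}e^{-\theta(|S|-1)}\E\|\psi_A^S\|^2$. From $xe^{-x}\le\min(1,x)$ and \eqref{eq:s1},
\[
\sum_{b\in F}B_b^2\le\sum_S|S|e^{-\theta(|S|-1)}\E\|\psi_A^S\|^2\le3KI_5 .
\]
Choose $b\in F$ with $B_b^2\le3KI_5/|F|$. As $I_5\le D$, Equations~\eqref{eq:kept} and \eqref{eq:lin} yield
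\[
\frac{3\beta}4\le2\sqrt{\frac{3KI_5}{|F|}}+CpKD .
\]
One of the two terms on the right is at least $3\beta/8$, which proves \eqref{eq:info}.

\section{Proof of Proposition~\ref{pr:halve}}\label{an:halve}

We describe a thought experiment with at most $R$ rounds. An observer receives observations, auxiliary random integers, and \emph{hints}. A hint is a finitely valued function of $P$ and of everything received before it. We call all that has been received the \emph{history}. Given the history and $P$, unused observations are still i.i.d. with law $P$. The previous propositions therefore apply to the conditional law of $P$ given the history.

\paragraph{One round.} A round starts with a partition $\rho$, determined by the history, such that $A\in\cA(\rho)$ almost surely. Initially, $\rho$ consists of singletons. Let $m=|\rho|$, let $H_*$ be the entropy of the current conditional law of $A$, and set
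\[
h=8+\frac{H_*}{2R}.
\]
If $m\le h$, the hint is $A$ itself, and the experiment stops. This hint has entropy at most $m\ln2\le h$. Otherwise, the round has three steps.
\begin{enumerate}
\item All cells of $\rho$ are tested on one fresh sample, by Proposition~\ref{pr:screen} with $\epsilon=n^{-2}$. A hint says whether all tests succeeded. If they did not, it also reveals $A$, and the experiment stops. The conditional entropy of this hint is at most $\ln2+n^{-1}\cdot n\ln2<2$.
\item An integer $t$ is drawn uniformly from $\{0,\dots,W-1\}$, and $t$ fresh observations are received. The integer $W$ is fixed below.
\item Proposition~\ref{pr:spread} is applied to the current conditional law of $A$, with $\theta=h/m$. The hint is $Y$, with entropy at most $h+1$. The resulting partition $\kappa$ starts the next round.
\end{enumerate}

\paragraph{Progress.} Condition on the history at the start of a round with $m>h$. Say that the round \emph{stalls} if it reaches step 3 and $|\kappa|>7m/8$. We show that this has probability at most $1/2$.

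If the round stalls, $\rho$ and $\kappa$ have at least $2|\kappa|-m>3m/4$ cells in common. A common cell that was not rejected is almost surely a union of blocks of $\mu(X)$. Unless it contains $j$, it is thus almost surely disjoint from $A$. There is at most one cell of $\kappa$ that is almost surely disjoint from $A$, since merging two of them would contradict the spread property. Hence at most two common cells were not rejected. As $m>8$, the set $F$ of rejected common cells has $|F|\ge m/2$.

All tests succeeded, so Proposition~\ref{pr:info} applies to $\kappa$, $F$ and the conditional law after step 3. Multiplying \eqref{eq:info} by $m\le n$ gives
\begin{equation}\label{eq:stall}
\frac{2I_5}{\beta^2}+\frac{npD}\beta\ge\frac{ch}{L^4},
\end{equation}
where $I_5$ and $D$ refer to this conditional law. We set all $I_r$ to $0$ if the experiment stops in step 1.

We claim that $\E I_r\le rH_*/W$ for every $r$. Given the earlier history, $Y$ is a function of $A$. By the chain rule, conditioning on $Y$ does not increase, on average, the mutual information between $A$ and new observations. Now fix the history after step 1, and let $H_t$ be the conditional entropy of $A$ given $t$ further observations. The sequence $H_t$ is nonnegative and nonincreasing, so that the conditional mean of $I_r$ is at most
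\[
\frac1W\sum_{t=0}^{W-1}(H_t-H_{t+r})\le\frac{rH_0}W .
\]
Since $\E H_0\le H_*$, the claim follows.

The left-hand side of \eqref{eq:stall} therefore has mean at most $10\,[\beta^{-2}+np(p+1)/\beta]\,H_*/W$. As $H_*\le2Rh$, Markov's inequality bounds the probability of stalling by $1/2$ for
\[
W=\left\lceil CRL^4\left(\gamma^{-2}+np^2/\gamma\right)\right\rceil
\]
with $C$ large enough.

\paragraph{Entropy balance.} Set $m=0$ once the experiment has stopped. Each round multiplies the mean of $m$ by at most $15/16$. The probability that the experiment has not stopped after $R$ rounds is thus at most $n(15/16)^R\le1/n$. When it stops, $A$ is known. Hence the entropy of $A$ given the final history is at most $\ln2$.

Reserve in advance, for each round, the largest number of observations it can use. Let $\mathcal D$ consist of all these observations and all auxiliary integers. The history before a hint is a function of $\mathcal D$ and of the earlier hints. In each round, $\E H_*\le H(A)$ and the hints have total conditional entropy at most $\E h+3$. By the chain rule,
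\begin{align*}
H(A\mid\mathcal D)&\le H(\text{hints}\mid\mathcal D)+H(A\mid\mathcal D,\text{hints})\\
&\le R\left(11+\frac{H(A)}{2R}\right)+\ln2\le\frac{H(A)}2+12R .
\end{align*}
The auxiliary integers are independent of $P$ and of the observations, and can be dropped from $\mathcal D$.

The number of observations is at most $CL^6(k+\gamma^{-2}+np^2/\gamma)$. If $1/\gamma\le n^2$, then $p\le CL$. Otherwise $n\le\gamma^{-1/2}$, and $np^2/\gamma\le C\gamma^{-2}$. In both cases, the bound on $M_0$ holds.

\section{Proof of Theorem~\ref{th:upper}}\label{an:upper}

Fix $j$ and a prior with finite support. Initially, $H(A)\le n\ln2$. Applying Proposition~\ref{pr:halve} to $\lceil L\rceil$ successive posteriors shows that the entropy of $A$ given $M_1=\lceil L\rceil M_0$ observations is at most $25R$. By Markov's inequality, the true $A$ has posterior probability at least $e^{-100R}$ with probability at least $3/4$. There is thus a rule that returns a list of at most $e^{100R}\le n^C$ sets and contains $A$ with probability at least $3/4$, on average over the prior.

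We now remove the prior. There are finitely many such lists. The randomized rules that select one form a convex, weak-$*$ compact subset of a finite power of $L^\infty(\lambda^{\otimes M_1})$. For each $P$, the probability that the list contains $A$ is an affine and weak-$*$ continuous function of the rule. Consider finitely many laws of $\cP(k,\gamma)$. The attainable vectors of success probabilities form a compact convex set. If it contained no vector with all coordinates at least $3/4$, a separating hyperplane would give a prior under which every rule succeeds with probability less than $3/4$. This contradicts the previous paragraph. By the finite intersection property, one rule succeeds with probability at least $3/4$ for all $P\in\cP(k,\gamma)$.

Run these rules for all $j\in N$ on the same sample, and repeat on $\lceil\log_4(2n/\alpha)\rceil$ independent samples. With probability at least $1-\alpha/2$, the union of the lists contains every block of $\mu(X)$. Its size is at most $\ell=ne^{100R}\lceil\log_4(2n/\alpha)\rceil$.

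On one fresh sample, test $b\mid\bar b$ for each nonempty proper set $b$ of the union, using Proposition~\ref{pr:screen} with $\epsilon=\alpha/(2\ell)$. Let $\hat\mu(X)$ be the intersection of the dichotomies that are not rejected, or the one-block partition if there are none. With probability at least $1-\alpha$, all retained dichotomies are true and include $b\mid\bar b$ for every proper block $b$ of $\mu(X)$. Then $\hat\mu(X)=\mu(X)$. Since $\ln(1/\epsilon)\le C\ln(n/\alpha)$, the total sample size is at most \eqref{eq:main}.

\section{Proof of Theorem~\ref{th:lower} and Proposition~\ref{pr:thr}}\label{an:lower}

For Theorem~\ref{th:lower}, it is enough to give one example for each term. Let $M$ be the sample size.

\paragraph{The term $n/\gamma$.} Use the witness $s_N$ and the $2^{n-1}-1$ laws \eqref{eq:toy}, which have distinct finest patterns. Each has Kullback--Leibler divergence at most $2\ln(1+\gamma)\le2\gamma$ from the uniform law. Fano's inequality gives $2\gamma M\ge\frac34\ln(2^{n-1}-1)-\ln2\ge cn$.

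\paragraph{The term $\gamma^{-2}$.} With the same witness, the model contains the uniform law, whose blocks are singletons, and the law $2^{-n}(1+\gamma s_N)$, which has one block. The divergence of the second from the first is at most $\gamma^2$. Pinsker's inequality gives $M\ge1/(2\gamma^2)$.

\paragraph{The term $k$.} Let $k\ge1$, and let $f$ be a function from $\{1,\dots,4k^2\}$ to $\{-1,1\}$. Each variable carries a sign. In addition, $X_1$ carries a uniform index $V\in\{1,\dots,4k^2\}$ and an independent field, which displays $f$ with probability $1/k$ and is blank otherwise. Under $Q_f$, the signs are uniform and independent of everything else. Under $Q'_f$, they are uniform subject to $s_N=f(V)$.

The learner returns $f(V)s_N$ if it has seen $f$, and $0$ otherwise. Under $Q'_f$, it obtains advantage $1$ on every dichotomy with probability $1-(1-1/k)^k\ge1/2$. Under $Q_f$, no dichotomy is false. Both laws thus belong to the model. For a uniformly random $f$, the two distributions of the sample coincide on the event that all fields are blank and all indices are distinct. If $M\le k/4$, this event has probability greater than $1/2$, and success probability $3/4$ under both is impossible.

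\paragraph{Threshold rules.} Fix $a\mid\bar a$, and let the signs be uniform subject to $s_a=s_{\bar a}=1$. Let $X_1$ also carry one extra sign $\zeta_b$ per dichotomy. The $\zeta_b$ have mean $\gamma$ and are independent of each other and of the other signs. The witness $w_b=\zeta_bs_N$ has advantage $\gamma$ on every dichotomy other than $a\mid\bar a$, and $\mu(X)=a\mid\bar a$. Almost surely, its contrast is
\[
\tfrac14\left[\zeta_b(x)+\zeta_b(y)\right]\left[1-s_b(x)s_b(y)\right].
\]
In particular, $\bar\varphi_a=0$. A threshold rule can only succeed if $\bar\varphi_b>0$ for all $2^{n-1}-2$ false dichotomies.

Given all signs other than the $\zeta_b$, these statistics are independent. Each is a positive multiple of a sum of $M'\le M$ copies of $\zeta_b$. For unbiased signs, such a sum is nonpositive with probability at least $1/2$. The likelihood ratio of unbiased to biased signs has second moment $(1-\gamma^2)^{-M'}$ under the biased law. By the Cauchy--Schwarz inequality, $\bar\varphi_b\le0$ has conditional probability at least
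\[
\tfrac14(1-\gamma^2)^M\ge\tfrac14e^{-2M\gamma^2}\ge\tfrac14e^{-n/2}.
\]
Proposition~\ref{pr:thr} follows by independence.

\section{Proof of Corollary~\ref{co:tests}}\label{an:cor}

\paragraph{(i)} We build a learner from $T=T_b$. From $3k$ observations, form independent samples $x^1,\dots,x^k$ of $P$ and $y^1,\dots,y^k$ of $P^b$. Each $y^i$ is obtained by splicing two observations. Fix $z_0\in E$, and set
\[
v_i(z)=T(x^1,\dots,x^{i-1},z,y^{i+1},\dots,y^k)-T(x^1,\dots,x^{i-1},z_0,y^{i+1},\dots,y^k).
\]
Then $w=k^{-1/2}\sum_iv_i$ takes its values in $[-1,1]$. By telescoping, $\sum_i[v_i(x^i)-v_i(y^i)]=T(x)-T(y)$, so that
\[
\sqrt k\,\adv_b(w)=T(x)-T(y)-\sum_i\left[v_i(x^i)-\E_Pv_i\right]+\sum_i\left[v_i(y^i)-\E_{P^b}v_i\right].
\]
Given the $y^i$, the first sum is a sum of martingale differences. Given the $x^i$, so is the second, read in decreasing order of $i$. Each $v_i$ ranges over an interval of length at most $1/\sqrt k$, so both sums have variance at most $1/4$. The same bound holds for $T(x)$ and $T(y)$ by the Efron--Stein inequality.

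Hence $\sqrt k\,\adv_b(w)$ has mean at least $3$ and standard deviation at most $2$. By Cantelli's inequality, it is at least $1$ with probability at least $1/2$. Thus $P\in\cP(3k,1/\sqrt k)$, and Theorem~\ref{th:upper} applies.

\paragraph{(ii)} Take $q=\lceil400/\gamma^2\rceil$ pairs $(x^i,y^i)$, and let $k=2q$. Let $z^i$ agree with $y^i$ on $b$ and with $x^i$ on $\bar b$. The statistic
\[
T_b=\frac{\sqrt k}8\left\|\frac1q\sum_{i=1}^q\left[\Phi_b(x^i)-\Phi_b(z^i)\right]\right\|
\]
changes by at most $1/\sqrt k$ when one observation is changed. For a false dichotomy, its mean is at least $\gamma\sqrt k/8>3.5$ under $P$, by Jensen's inequality. Under $P^b$, the summands are centered and have norm at most $2$, so its mean is at most $\sqrt2/4<0.5$. Part (i) applies.

\paragraph{(iii)} Treat $r$ observations as a single one, which does not change the finest pattern. Use each test as a fixed witness in Theorem~\ref{th:upper}.

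\paragraph{Optimality.} The first two examples of Appendix~\ref{an:lower} satisfy (ii) with $\Phi_b=s_N$. For $k\ge144$ and $\gamma=6/\sqrt k$, they satisfy (i) with $T_b=(2\sqrt k)^{-1}\sum_is_N(x^i)$.

\end{document}
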